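\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Ig}{\bar{\mathcal{S}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QV}{\langle M\rangle}

\begin{document}

\title{Slowly Fading Information Flow Leads to the Exact Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can free information flow bring a society to the truth itself, and not just near it? In the Hegselmann--Krause truth seeking model, weak noise of constant strength frees individuals from false opinions, but it also keeps every opinion fluctuating. We give each individual independent uniform noise of a prescribed, time-varying strength. The opinion space is a compact convex set in any dimension, and at least one individual seeks the truth. We prove that if the strengths tend to zero, then all opinions converge almost surely, and the truth is reached by every truth seeker and by everyone whose squared strengths have infinite sum. If some possible opinion is farther from the truth than the confidence threshold, this yields a necessary and sufficient condition for the whole group to reach the truth from every initial state. On the unit interval, with an interior truth, such a distant opinion and at least one non-seeker, we also find the best worst-case mean square error over all prescribed strengths. It has order $1/t$, and we compute the sharp constant.
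\end{abstract}

\section{Introduction}\label{Secintro}

Bounded confidence models describe groups whose members listen only to opinions close to their own. In the Hegselmann--Krause (HK) model \cite{HK2002}, each individual repeatedly moves to the average of the nearby opinions, and the group may split into separate clusters. The truth seeking model \cite{HK2006} adds a true value that attracts some individuals. These are called truth seekers, and the others are called ignorants. Kurz and Rambau \cite{KR2011} proved that on the line the truth seekers always converge to the truth. Chazelle \cite{Chazelle2011} proved this, together with the convergence of all opinions, in every dimension; see also \cite{PCC2019}. The ignorants, however, may keep a false opinion forever.

Random noise changes this picture. In the HK model, sufficiently weak noise produces an approximate consensus \cite{SCH2017}, even if it acts on only one individual \cite{SCYC2018}. Su and Yu \cite{SY2017} interpreted such noise as free information flow and added it to the truth seeking model. Their theorem says that under weak noise of constant strength $\delta$, all opinions eventually stay within a constant multiple of $\delta$ of the truth.

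The remaining error is caused by the noise itself. This suggests letting the information flow fade, as one lowers the temperature in simulated annealing \cite{Hajek1988}. If it fades too fast, some individuals will be left behind. We therefore ask whether a fading flow can lead everybody to the exact truth, who has to receive it, and how fast the error can be made to decay. The nearest work we know of concerns other models: a stochastic approximation scheme with bounded confidence and noisy communication \cite{HM2013}, and perturbed linear averaging-learning dynamics \cite{PV2026}.

The existing arguments do not answer these questions. The proof in \cite{SY2017} waits for a run of favorable noise whose probability is exponentially small in $1/\delta$. For polynomially decaying strengths these probabilities are summable, so such a run need never occur. The noise-free theory does not apply either, since the useful perturbations are not even square summable.

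In this paper we prove three results for independent uniform noise with deterministic strengths $\delta_i(t)$, a compact convex opinion space, and at least one truth seeker. First, if the strengths tend to zero, however slowly and unevenly, then all opinions converge almost surely. The limit is the truth for the truth seekers and for each individual with $\sum_t\delta_i(t)^2=\infty$. Second, suppose that some possible opinion lies beyond the confidence threshold from the truth. Then the whole group reaches the truth from every initial state if and only if the strengths tend to zero and this series diverges for every ignorant. Third, suppose in addition that the space is $[0,1]$, the truth is interior and there is an ignorant. Then the optimal worst-case mean square error has order $1/t$, with a constant that we determine exactly.

The main tool is a smooth Lyapunov function that is a sum of one-agent terms (Lemma \ref{lyaplem}). Kurz and Rambau \cite[Section 1]{KR2011} asked for a proof of their theorem by a Lyapunov function. With zero noise, our argument gives such a proof for equal-weight averaging in any dimension. It does not cover their more general weights.

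Section \ref{Secmodel} sets up the model, and Section \ref{Secresult} states and proves the results. Section \ref{Secexample} evaluates them for a specific group, and Section \ref{Secconc} closes the paper.

\section{Preliminary and Formulation}\label{Secmodel}

\subsection{Truth Seeking Model}

Let $\V=\{1,\ldots,n\}$, $n\geq2$, be the set of agents. Their opinions lie in a compact convex set $K\subset\mathbb{R}^d$, which contains the truth $A$. We write $|\cdot|$ for the Euclidean norm and for cardinality. Given the confidence threshold $\epsilon>0$ and a state $x\in K^n$, put
\begin{equation}\label{basic}
\begin{gathered}
\N_i(x)=\{j\in\V:|x_j-x_i|\leq\epsilon\},\\
u_i(x)=\frac{1}{|\N_i(x)|}\sum_{j\in\N_i(x)}x_j,\qquad z_i(x)=\alpha_iA+(1-\alpha_i)u_i(x).
\end{gathered}
\end{equation}
Here $\alpha_i\in[0,1]$ is the attraction strength of the truth for agent $i$. The noise-free model of \cite{HK2006} is $x(t+1)=z(x(t))$. We abbreviate $u_i(x(t))$ and $z_i(x(t))$ to $u_i(t)$ and $z_i(t)$.

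The truth seekers form the set $\Sk=\{i:\alpha_i>0\}$ and the ignorants form $\Ig=\V\setminus\Sk$. We always assume $m=|\Sk|\geq1$, and we denote
\[
\alpha_*=\min_{i\in\Sk}\alpha_i,\qquad \beta=\frac1n\sum_{i\in\V}\alpha_i .
\]

\subsection{Fading Information Flow}

A \emph{schedule} is a deterministic family of noise strengths $\delta_i(t)\geq0$, $i\in\V$, $t\geq1$. Let the noises $\xi_i(t)$ be independent, with $\xi_i(t)$ uniform on the ball of radius $\delta_i(t)$ about the origin. Thus $\xi_i(t)$ has mean zero, and its variance in every unit direction is $\delta_i(t)^2/(d+2)$. With $\Pi$ the nearest-point projection onto $K$, the system is
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(z_i(t)+\xi_i(t+1)\big),\qquad i\in\V,\ t\geq0.
\end{equation}
For $K=[0,1]$, $\delta_i(t)\equiv\delta$ and a common attraction strength on $\Sk$, this is the model of \cite{SY2017}. We put $\delta(t)=\max_i\delta_i(t)$ and let $\F_t$ be the $\sigma$-algebra generated by the noises up to time $t$.

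\begin{defn}
A schedule is \emph{fading} if $\delta(t)\to0$. Agent $i$ is \emph{exposed} if $\sum_{t\geq1}\delta_i(t)^2=\infty$.
\end{defn}

\subsection{Exact Truth}

\begin{defn}
The system (\ref{model}) \emph{reaches the exact truth} if, for every initial state $x(0)\in K^n$, almost surely (a.s.) $x_i(t)\to A$ for all $i\in\V$. Its \emph{worst-case error} at time $t$ is
\[
e(t)=\sup_{x(0)\in K^n}\E\sum_{i\in\V}|x_i(t)-A|^2 .
\]
\end{defn}

\section{Main Results}\label{Secresult}

The first theorem describes the outcome under any fading flow.

\begin{thm}\label{convthm}
For every fading schedule and every initial state, the following hold a.s.
\begin{enumerate}
\item[(i)] The neighbor sets are eventually constant and every opinion converges. Any two limits are equal or at least $\epsilon$ apart.
\item[(ii)] The opinions of all truth seekers and all exposed agents converge to $A$.
\end{enumerate}
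\end{thm}

\begin{thm}\label{iffthm}
Suppose that some point of $K$ is at distance more than $\epsilon$ from $A$. Then the system (\ref{model}) reaches the exact truth if and only if the schedule is fading and every ignorant is exposed.
\end{thm}

\begin{cor}\label{powercor}
Under the assumption of Theorem \ref{iffthm}, let $m<n$ and $\delta_i(t)=ct^{-p}$ for all $i$, with $c>0$. The system reaches the exact truth if and only if $0<p\leq1/2$.
\end{cor}

\begin{rem}
No relation between the strengths of different agents is assumed. An exposed agent finds the truth even if its noise is negligible compared with that of the others. On the other hand, no agent's exposure can replace that of another. This contrasts with approximate consensus in the HK model, where one noisy agent suffices \cite{SCYC2018}.
\end{rem}

For the rate of convergence we return to $K=[0,1]$ and denote
\begin{equation}\label{parameters}
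\ell=\max\{A,1-A\}-\epsilon,\qquad c_*=\frac{\ell\sqrt{24(n-m)}}{\pi},\qquad \kappa=1+\frac{\sum_{i\in\V}(1-\alpha_i)^2}{n^2\beta(2-\beta)} .
\end{equation}

\begin{thm}\label{ratethm}
Let $K=[0,1]$, $0<A<1$, $\ell>0$ and $m<n$. Then
\begin{equation}\label{optimum}
\inf_{\text{schedules}}\ \limsup_{t\to\infty}\ t\,e(t)=\frac{8\kappa(n-m)^2\ell^2}{\pi^2}.
\end{equation}
Moreover, consider the schedule
\begin{equation}\label{special}
\delta_i(t)=c/\sqrt t\quad(i\in\Ig),\qquad \delta_i(t)=0\quad(i\in\Sk).
\end{equation}
If $c>c_*$, then $t\,e(t)\to\kappa(n-m)c^2/3$. If $0<c\leq c_*$, then $e(t)=t^{-(c/c_*)^2+o(1)}$.
\end{thm}

\begin{rem}
Every $c>0$ in (\ref{special}) leads to the exact truth. Below $c_*$ the error comes mainly from the rare trajectories on which some ignorants are still far away. Above $c_*$ it comes mainly from fluctuations around the truth. The value (\ref{optimum}) is approached as $c\downarrow c_*$.
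\end{rem}

In all proofs we translate $K$ so that the truth is the origin. Since $\Pi$ is nonexpansive and $0,z_i(t)\in K$,
\begin{equation}\label{proj}
|x_i(t+1)-z_i(t)|\leq|\xi_i(t+1)|,\qquad |x_i(t+1)|\leq|z_i(t)+\xi_i(t+1)|.
\end{equation}

The proof of Theorem \ref{convthm} uses three lemmas. Fix $r\in(0,\epsilon/20]$, let $\lambda=16n\epsilon^{-2}\log n$, and define
\begin{equation}\label{lyap}
g(s)=(s-r^2)_+^3\,e^{\lambda s},\qquad f(y)=g(|y|^2),\qquad W(x)=\sum_{i\in\V}f(x_i).
\end{equation}
The function $g$ is $C^2$, convex and nondecreasing on $\mathbb{R}$, with $g(0)=0$ and
\begin{equation}\label{shift}
g\Big(s-\frac{\epsilon^2}{8n}\Big)\leq\frac{g(s)}{n^2}.
\end{equation}
Let $W_{\max}$ be the maximum of $W$ on $K^n$. Let $\Lambda>0$ bound the norms of the gradient and the Hessian of $f$ at all points within distance $r$ of $K$.

In a state $x$, call agent $i$ \emph{calm} if $|x_j-x_i|\leq\epsilon/2$ for all $j\in\N_i(x)$. Call $x$ \emph{settled} if all agents are calm and $|u_i(x)|\leq2r$ for all $i\in\Sk$. A time $t$ is called settled if $x(t)$ is.

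\begin{lem}\label{lyaplem}
There is $b>0$ such that $W(z(x))\leq W(x)-b\,\one_{\{x\text{ is not settled}\}}$ for all $x\in K^n$.
\end{lem}

\begin{proof}
We omit the argument $x$. For each $i$,
\[
|u_i|^2=\frac1{|\N_i|}\sum_{j\in\N_i}|x_j|^2-\frac1{|\N_i|}\sum_{j\in\N_i}|x_j-u_i|^2 .
\]
If $i$ has a neighbor $k$ with $|x_k-x_i|>\epsilon/2$, the last average is at least $|x_k-x_i|^2/(2n)>\epsilon^2/(8n)$. By Jensen's inequality, $f(u_i)$ is at most the average of $f(x_j)$ over $\N_i$. By (\ref{shift}), it is at most $n^{-2}$ times that average when $i$ is not calm. The neighbor relation is symmetric, so summing over $i$ gives
\begin{equation}\label{column}
W(u)\leq\sum_{j\in\V}c_jf(x_j),\qquad
c_j=\sum_{i\in C_j}\frac1{|\N_i|}+\frac1{n^2}\sum_{i\in\N_j\setminus C_j}\frac1{|\N_i|},
\end{equation}
where $C_j$ is the set of calm agents in $\N_j$. An agent that is not calm has $|\N_i|\geq2$. Hence the second term of $c_j$ is at most $1/(2n)$.

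Let $i,i'\in C_j$. Both are within $\epsilon/2$ of $x_j$, so they are neighbors, and calmness gives $|x_i-x_{i'}|\leq\epsilon/2$. Every neighbor of $i$ is then within $\epsilon$ of $x_{i'}$, and conversely. Thus, if $C_j\neq\emptyset$, its members have a common neighbor set $N\supset C_j\cup\{j\}$, and the first term of $c_j$ is $|C_j|/|N|$.

If $C_j=N$, then $j$ is calm and $\N_j=N=C_j$, so $c_j=1$. In every other case, including $C_j=\emptyset$, the first term is at most $1-1/n$. Therefore $c_j\leq1$ for all $j$, and $c_j\leq1-1/(2n)$ if $j$ is not calm. In particular $W(u)\leq W(x)$.

If some agent is not calm, then two neighbors are more than $\epsilon/2$ apart. Neither is calm, and one of them has norm more than $\epsilon/4$. So (\ref{column}) gives $W(u)\leq W(x)-g(\epsilon^2/16)/(2n)$.

Finally, convexity and $g(0)=0$ give $f(z_i)\leq(1-\alpha_i)f(u_i)$. Hence $W(z)\leq W(u)$, and $W(z)\leq W(u)-\alpha_*g(4r^2)$ if some truth seeker has $|u_i|>2r$. Take $b=\min\{g(\epsilon^2/16)/(2n),\ \alpha_*g(4r^2)\}$.
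\end{proof}

The next lemma describes the settled states. Its first step is the transitivity argument used in \cite[Section 2.1]{Chazelle2011}.

\begin{lem}\label{settledlem}
(a) In a settled state the neighbor sets partition $\V$ into \emph{clusters}. The means of distinct clusters are more than $4\epsilon/5$ apart, and more than $\epsilon$ apart if $d=1$. One cluster $G$ contains $\Sk$, and its mean $y$ satisfies $|y|\leq2r$. Every $i\notin G$ has $|z_i|>\epsilon/2$.

(b) If $t$ and $t+1$ are settled and $\delta(t+1)\leq r$, then the clusters at the two times are the same, and
\begin{equation}\label{contract}
|y(t+1)|\leq(1-\beta)|y(t)|+\delta(t+1).
\end{equation}
\end{lem}

\begin{proof}
(a) As all agents are calm, the neighbor relation is transitive, and each class has diameter at most $\epsilon/2$. The variance of a cluster is half its mean squared pairwise distance, so it is at most $\epsilon^2/8$. The mean squared distance between members of two distinct clusters exceeds $\epsilon^2$. It equals the squared distance between their means plus their two variances. So the means are more than $\sqrt3\epsilon/2>4\epsilon/5$ apart.

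If $d=1$, one of the two clusters lies entirely to the right of the other, so their means are more than $\epsilon$ apart. The remaining claims follow because $|u_i|\leq2r\leq\epsilon/10$ for $i\in\Sk$.

(b) By (\ref{proj}), $|x_i(t+1)-u_i(t)|\leq3r$ for every $i$. At time $t+1$, members of one old cluster are therefore within $6r\leq\epsilon$ of each other. Members of different old clusters are more than $4\epsilon/5-6r\geq\epsilon/2$ apart, so by calmness they are not neighbors. Averaging $|x_i(t+1)|\leq(1-\alpha_i)|y(t)|+\delta(t+1)$ over $i\in G$ gives (\ref{contract}).
\end{proof}

Noise pushes $W$ upward on average, by an amount that need not be summable. We will show that this drift is essentially bounded by the variance of the fluctuations of $W$. The next lemma then forces the total variance to be finite. For a sequence $X$ write $\Delta X(t)=X(t+1)-X(t)$. The predictable quadratic variation $\QV$ of a martingale $M$ starts at zero and has increments $\Delta\QV(t)=\E[(\Delta M(t))^2\mid\F_t]$.

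\begin{lem}\label{martlem}
Let $B,C>0$, and let $(M(t))_{t\geq t_0}$ be a martingale with $M(t_0)=0$ and $|\Delta M(t)|\leq1/(8C)$. Suppose that $X=M+C\QV$ satisfies $X(t)-X(s)\geq-B$ a.s. for all $t\geq s\geq t_0$. Then $\E\QV(\infty)<\infty$. In particular $X$ converges a.s.
\end{lem}

\begin{proof}
Put $Y(t)=\max_{t_0\leq s\leq t}X(s)-X(t)$. Then $0\leq Y\leq B$ and $\Delta Y\geq-\Delta X$. The variable $Z=8C\Delta X(t)$ satisfies
\[
|Z|\leq9/8,\qquad \E[Z\mid\F_t]=8C^2\Delta\QV(t),\qquad \E[Z^2\mid\F_t]\geq64C^2\Delta\QV(t).
\]
Since $e^{-Z}\geq1-Z+Z^2/2-Z^3/6\geq1-Z+Z^2/4$, we obtain
\[
\E\big[e^{8CY(t+1)}\mid\F_t\big]\geq e^{8CY(t)}\big(1+8C^2\Delta\QV(t)\big)\geq e^{8CY(t)}+8C^2\Delta\QV(t).
\]
Taking expectations and summing gives $8C^2\,\E\QV(\infty)\leq e^{8CB}$. So $M$ is bounded in $L^2$, and both $M$ and $\QV$ converge a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convthm}]
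Take $r=\epsilon/20$. Call agent $i$ \emph{far} at time $t$ if $|z_i(t)|>\epsilon/2$. For a far agent, $|\nabla f(z_i(t))|\geq\nu$, where $\nu=\epsilon g'(\epsilon^2/4)>0$. Put $C=\Lambda(d+2)/\nu^2$. Choose an integer $L\geq1$ with $(1-\beta)^L\leq1/8$, and then $t_0$ such that
\[
\delta(t)\leq\min\Big\{\frac{\beta r}{4},\ \frac{b}{2n\Lambda(L+1)},\ \frac1{8Cn\Lambda}\Big\},\qquad t>t_0 .
\]
Define a martingale by $M(t_0)=0$ and
\[
\Delta M(t)=\sum_{i\text{ far at }t}\nabla f(z_i(t))\cdot\xi_i(t+1),
\]
and let $X=M+C\QV$. Then $|\Delta M|\leq1/(8C)$, and by independence
\begin{equation}\label{variance}
\Lambda\sum_{i\text{ far at }t}\delta_i(t+1)^2\leq C\Delta\QV(t).
\end{equation}

By (\ref{proj}),
\[
W(x(t+1))\leq W(z(t))+\sum_{i\in\V}\big[f(z_i(t)+\xi_i(t+1))-f(z_i(t))\big].
\]
By Taylor's formula and (\ref{variance}), the far agents contribute at most $\Delta X(t)$ to the last sum. The other agents contribute at most $n\Lambda\delta(t+1)\leq b/(2(L+1))$.

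Call $t$ \emph{good} if $t\geq t_0+L$ and the times $t-L,\ldots,t$ are all settled. At a good time, iterating (\ref{contract}) gives $|y(t)|\leq2r/8+r/4=r/2$. An agent that is not far belongs to $G$, so $|z_i(t)|\leq r/2$ and $|z_i(t)+\xi_i(t+1)|\leq r$. Its contribution is then zero. With Lemma \ref{lyaplem}, we get for all $t\geq t_0$
\begin{equation}\label{onestep}
W(x(t+1))-W(x(t))\leq\Delta X(t)-b\,\one_{\{t\text{ not settled}\}}+\frac{b}{2(L+1)}\one_{\{t\text{ not good}\}}.
\end{equation}

For $t\geq s\geq t_0$, let $U(s,t)$ be the number of unsettled times in $[s,t)$. At most $L+(L+1)U(s,t)$ times in this interval are not good. Summing (\ref{onestep}) yields
\begin{equation}\label{summed}
X(t)-X(s)\geq\frac b2\,U(s,t)-W_{\max}-\frac b2 .
\end{equation}
Lemma \ref{martlem} applies, so a.s. $\QV(\infty)<\infty$ and $X$ converges. By (\ref{summed}) with $s=t_0$, only finitely many times are unsettled.

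By Lemma \ref{settledlem}, the clusters are eventually constant. Since $\delta(t)\to0$, (\ref{contract}) gives $y(t)\to0$. So all members of the final cluster $G\supset\Sk$ converge to the truth. An agent outside $G$ is far at all large times. By (\ref{variance}) and $\QV(\infty)<\infty$, it is not exposed. This proves (ii).

Let $D\neq G$ be a final cluster, with mean $w(t)$. For large $t$ we have $z_i(t)=u_i(t)=w(t)$ for $i\in D$. By convexity and nonexpansiveness, for every $q\in K$,
\begin{equation}\label{fejer}
|w(t+1)-q|^2\leq|w(t)-q|^2+\frac1{|D|}\sum_{i\in D}\Big(2(u_i(t)-q)\cdot\xi_i(t+1)+|\xi_i(t+1)|^2\Big).
\end{equation}
For every agent $i$ that is not exposed, $\sum_t|\xi_i(t)|^2$ is finite. Also $\sum_t\xi_i(t+1)$ and $\sum_tu_i(t)\cdot\xi_i(t+1)$ converge a.s., being martingales bounded in $L^2$. So a.s., for all $q$ simultaneously, the last term of (\ref{fejer}) is the general term of a convergent series.

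Subtracting the partial sums of this series from $|w(t)-q|^2$ gives a sequence that is eventually nonincreasing and bounded below. Hence $|w(t)-q|$ converges for every $q\in K$. Taking for $q$ an accumulation point of $w(t)$ shows that $w(t)$ converges. By (\ref{proj}), all members of $D$ have the same limit. Members of distinct clusters stay more than $\epsilon$ apart, which completes (i).
\end{proof}

For the converse statements we need to keep some ignorants away from the rest of the group.

\begin{lem}\label{isolem}
Let the schedule be fading, $\emptyset\neq D\subset\Ig$, $q\in K$ and $0<\eta\leq\epsilon/2$, with $|q|>\epsilon+3\eta$. Start the agents of $D$ at $q$ and all others at $0$. Let $t_0\geq1$ satisfy $\delta(t)\leq\beta\eta/2$ for $t>t_0$, and let $\Omega_0$ be the event that all noises up to time $t_0$ have norm at most $\eta/(2t_0)$. Let $w(t)$ be the mean opinion of $D$ and
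\[
\tau=\inf\{t\geq t_0:|w(t)|\leq\epsilon+2\eta\}.
\]
Then $P(\Omega_0)>0$. On $\Omega_0$ we have $|w(t_0)-q|\leq\eta/2$, and $\N_i(x(t))=D$ for all $i\in D$ and $t_0\leq t<\tau$.
\end{lem}

\begin{proof}
The noises are independent and uniform on centered balls, so $P(\Omega_0)>0$. On $\Omega_0$, induction shows that for $t\leq t_0$ the groups $D$ and $\V\setminus D$ lie in the balls of radius $t\eta/(2t_0)$ about $q$ and $0$, respectively. Indeed, these balls are convex and more than $\epsilon$ apart. So at time $t_0$ the two groups are the neighbor sets, and the mean of $\V\setminus D$ has norm at most $\eta/2$.

Suppose that this holds at a time $t\geq t_0$. At time $t+1$, the group $\V\setminus D$ lies within $\eta$ of $0$, and its mean has norm at most $(1-\beta)\eta/2+\beta\eta/2=\eta/2$. The group $D$ lies within $\eta/2$ of $w(t)$, hence within $\eta$ of $w(t+1)$. Both groups have diameter at most $\epsilon$. If $t+1<\tau$, they are more than $\epsilon$ apart, and the induction continues.
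\end{proof}

\begin{proof}[Proof of Theorem \ref{iffthm}]
Sufficiency is contained in Theorem \ref{convthm}. For necessity, fix $q\in K$ with $|q|>\epsilon$.

We first show that the schedule is fading as soon as $x(t)\to0$ in probability for one initial state. In that case
\[
|\Pi(\xi_i(t+1))|\leq|x_i(t+1)|+|z_i(t)|\to0\quad\text{in probability}.
\]
For any vector $\xi$, the projection inequality $(\xi-\Pi\xi)\cdot(q-\Pi\xi)\leq0$ gives $\xi\cdot q\leq(|\xi|+|q|)|\Pi\xi|$. The event $\xi_i(t)\cdot q\geq\delta_i(t)|q|/2$ has probability at least a positive constant depending only on $d$. On this event,
\[
|\Pi(\xi_i(t))|\geq\frac{\delta_i(t)|q|}{2(\delta_i(t)+|q|)} .
\]
Therefore $\delta_i(t)\to0$ for every $i$.

Now let the schedule be fading, and suppose that an ignorant $k$ is not exposed. Apply Lemma \ref{isolem} with $D=\{k\}$, a small $\eta$, and $t_0$ so large that also $\sum_{t>t_0}\delta_k(t)^2\leq\eta^2/4$. On $\Omega_0$, inequality (\ref{fejer}) holds for $t_0\leq t<\tau$. Hence
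\[
|x_k(t)-q|^2+\sum_{s>t}\delta_k(s)^2,\qquad t\geq t_0,
\]
stopped at $\tau$, is a nonnegative supermartingale given $\Omega_0$. It starts at no more than $\eta^2/2$, and it exceeds $\eta^2$ at time $\tau$ if $\tau<\infty$. By the maximal inequality, $P(\tau=\infty\mid\Omega_0)\geq1/2$. So with positive probability agent $k$ does not converge to the truth.
\end{proof}

Corollary \ref{powercor} follows at once. From now on we work under the assumptions of Theorem \ref{ratethm}. After the translation and, if necessary, a reflection, $K$ has right endpoint $R=\epsilon+\ell$ and left endpoint in $[-R,0)$. Denote
\[
I(t)=\frac1{n-m}\sum_{i\in\Ig}\sum_{s=1}^t\delta_i(s)^2,\qquad \theta=\frac1{c_*^2}=\frac{\pi^2}{24(n-m)\ell^2}.
\]
The next two lemmas show that the slowest case, on the exponential scale, is a single cluster of all the ignorants starting at the farther endpoint. Their proofs use the classical trigonometric test functions for a random walk in an interval.

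\begin{lem}\label{lowerlem}
For every fading schedule and every $\theta'>\theta$, there is $c'>0$ such that $e(t)\geq c'e^{-\theta'I(t)}$ for all large $t$.
\end{lem}

\begin{proof}
Choose $0<\eta<\min\{\epsilon/2,\ell/4\}$ so small that $\omega=\pi/(2(\ell-3\eta))$ satisfies $\omega^2/(6(n-m))<\theta'$. Apply Lemma \ref{isolem} with $D=\Ig$ and $q=R$. Let $\zeta$ be the mean of $\xi_i(t+1)$ over $i\in\Ig$. It is symmetric, with variance $\Delta I(t)/(3(n-m))$. Since $\Delta I(t)\to0$, we may take $t_0$ so large that
\begin{equation}\label{coslower}
\E\cos(\omega\zeta)\geq1-\frac{\omega^2\Delta I(t)}{6(n-m)}\geq e^{-\theta'\Delta I(t)},\qquad t\geq t_0 .
\end{equation}

Put $\psi(w)=\cos(\omega(R-\eta-w)_+)$. This function is nonnegative on $[\epsilon+2\eta,R]$ and nonpositive on $[\epsilon+\eta,\epsilon+2\eta]$. Work on $\Omega_0$, let $t_0\leq t<\tau$, and write $w=w(t)$. Then $|w(t+1)-w|\leq\eta/2$, and we claim that
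\begin{equation}\label{psi}
\E[\psi(w(t+1))\mid\F_t]\geq\psi(w)\,\E\cos(\omega\zeta).
\end{equation}
If $w\geq R-\eta/2$, both values of $\psi$ are $1$. Otherwise no ignorant is truncated, so $w(t+1)=w+\zeta$. If $R-\eta<w<R-\eta/2$, then $\psi(w)=1$ and $\psi(w+\zeta)\geq\cos(\omega\zeta)$. If $w\leq R-\eta$, then $\psi(w+\zeta)\geq\cos(\omega(R-\eta-w-\zeta))$, whose conditional mean is $\psi(w)\E\cos(\omega\zeta)$ by symmetry. This proves (\ref{psi}).

On $\Omega_0$ we have $\tau>t_0$ and $\psi(w(t_0))=1$, while $\psi(w(\tau))\leq0$ if $\tau<\infty$. Induction with (\ref{coslower}) and (\ref{psi}) now gives
\[
P(\tau>t\mid\Omega_0)\geq\E\big[\psi(w(t))\one_{\{\tau>t\}}\mid\Omega_0\big]\geq e^{-\theta'I(t)},\qquad t\geq t_0 .
\]
On $\{\tau>t\}$ we have $\sum_ix_i(t)^2>\epsilon^2$. Take $c'=\epsilon^2P(\Omega_0)$.
\end{proof}

The matching upper bound must hold for all configurations. We follow the edge of the group, as in the convergence proof for the noise-free HK model in \cite{BBCN2013}, and compare the largest local average with a random walk.

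\begin{lem}\label{upperlem}
Suppose that the schedule is fading and that at each time all ignorants have the same strength. For every $\theta'\in(0,\theta)$ and $\eta>0$ there is $C'$ such that, for all initial states and all $t$,
\[
P\Big(\max_{i\in\V}|x_i(t)|>\eta\Big)\leq C'e^{-\theta'I(t)} .
\]
\end{lem}

\begin{proof}
Choose $0<r\leq\min\{\epsilon/20,\eta/3\}$ so small that $\omega=\pi/(2(\ell+5r))$ satisfies $\omega^2/(6(n-m))\geq\theta'$. Use this $r$ in (\ref{lyap}). Fix an integer $J>2W_{\max}/b$, put $\gamma=\alpha_*\epsilon/2$, and choose $t_0$ such that
\[
\delta(t)\leq\min\Big\{\frac rJ,\ \frac{b}{2n\Lambda},\ \frac{\gamma}{2n}\Big\},\qquad t>t_0 .
\]
Define
\[
H(t)=\max\{0,u_1(t),\ldots,u_n(t)\},\qquad \sigma=\inf\{t\geq t_0:H(t)\leq\epsilon-3r\}.
\]

We first show that
\begin{equation}\label{trapped}
\max_ix_i(t)\leq3r\leq\eta\qquad\text{for all }t>\sigma+J .
\end{equation}
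By Lemma \ref{lyaplem} and (\ref{proj}), $W$ drops by at least $b/2$ after each unsettled time $t\geq t_0$. So any $J$ consecutive times from $t_0$ on include a settled one. At a settled time, Lemma \ref{settledlem}(a) gives $H\leq2r$ or $H>\epsilon-2r$. At all times $t\geq t_0$, both $\max_ix_i(t+1)$ and $H(t+1)$ are at most $H(t)+r/J$. Hence the first settled time after $\sigma$ has $H\leq\epsilon-2r$, and thus $H\leq2r$. The same follows successively for all later settled times, and (\ref{trapped}) results.

Next let $t_0\leq t<\sigma$, and write $H=H(t)>\epsilon-3r$ and $\delta=\delta(t+1)$. The set $D=\{j:z_j(t)>H-\gamma\}$ is $\F_t$-measurable. It contains no truth seeker, since $z_j(t)\leq(1-\alpha_*)H<H-\gamma$ for $j\in\Sk$. Let $\zeta$ be the mean of $\xi_j(t+1)$ over $j\in D$. If $D$ is empty, let $\zeta$ be the noise of a fixed ignorant. We claim that
\begin{equation}\label{dominate}
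H(t+1)\leq H+\zeta .
\end{equation}
Consider any agent $i$. If $\N_i(x(t+1))$ contains an agent outside $D$, then
\[
u_i(t+1)\leq H+\delta-\gamma/n\leq H-\delta\leq H+\zeta .
\]
Otherwise $i\in D$. At time $t+1$ the group $D$ has diameter at most $\gamma+2\delta\leq\epsilon$, so $\N_i(x(t+1))=D$. For $j\in D$ the number $z_j(t)+\xi_j(t+1)$ is positive, so truncation cannot increase it. Again $u_i(t+1)\leq H+\zeta$. Since also $H+\zeta>0$, (\ref{dominate}) holds.

Given $\F_t$, the variable $\zeta$ is the mean of $k\leq n-m$ independent variables uniform on $[-s,s]$, where $s^2=\Delta I(t)$ and $\omega s\leq\omega r<\pi$. Using $(\sin a)/a\leq e^{-a^2/6}$ on $[0,\pi]$, with the value $1$ at $a=0$, we get
\[
\E[\cos(\omega\zeta)\mid\F_t]=\Big(\frac{\sin(\omega s/k)}{\omega s/k}\Big)^k\leq e^{-\omega^2s^2/(6k)}\leq e^{-\theta'\Delta I(t)} .
\]
The function $h(a)=\sin(\omega(a-\epsilon+4r)_+)$ is nonnegative and nondecreasing for $a\leq R+r$, and $H+\zeta\in[\epsilon-4r,R+r]$. By (\ref{dominate}) and the symmetry of $\zeta$, on $\{\sigma>t\}$,
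\[
\E[h(H(t+1))\mid\F_t]\leq h(H)\,\E[\cos(\omega\zeta)\mid\F_t]\leq h(H)e^{-\theta'\Delta I(t)} .
\]
On the same event $h(H(t))\geq\sin(\omega r)$. Iteration gives
\[
P(\sigma>t)\leq\frac{e^{-\theta'(I(t)-I(t_0))}}{\sin(\omega r)},\qquad t\geq t_0 .
\]
Since $I$ has bounded increments, this and (\ref{trapped}) give the required bound for $P(\max_ix_i(t)>\eta)$. The argument only used that the right endpoint of $K$ is at most $R$, so it also applies to $-x(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ratethm}]
We first compute the error near the truth for any fading schedule. Fix $0<\eta\leq\epsilon/4$ with $[-2\eta,2\eta]\subset K$, and let
\[
E_s=\Big\{\max_i|x_i(s)|\leq\eta\Big\}.
\]
Take $s$ so large that $\delta(t)\leq\beta\eta$ for $t>s$. Let $y(t)$ now denote the mean of all opinions, and put $\rho=1-\beta\in(0,1)$. On $E_s$, induction shows that $|y(t)|\leq\eta$ and $|x_i(t)|\leq2\eta$ for all $t\geq s$, that all agents are neighbors, and that no truncation occurs. Thus
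\[
x_i(t+1)=(1-\alpha_i)y(t)+\xi_i(t+1),\qquad y(t+1)=\rho y(t)+\frac1n\sum_{i\in\V}\xi_i(t+1).
\]
Put $v(t)=\frac13\sum_i\delta_i(t)^2$ and $a=n^{-2}\sum_i(1-\alpha_i)^2$, so that $\kappa=1+a/(1-\rho^2)$. On $E_s$, for $t>s$,
\begin{equation}\label{linear}
\E\Big[\sum_ix_i(t)^2\,\Big|\,\F_s\Big]=n^2a\rho^{2(t-1-s)}y(s)^2+v(t)+a\sum_{k=s+1}^{t-1}\rho^{2(t-1-k)}v(k).
\end{equation}

Consider the schedule (\ref{special}). Here $v(t)=(n-m)c^2/(3t)$ and $I(t)=c^2\log t+O(1)$. With $s=\lfloor t/2\rfloor$, the right side of (\ref{linear}) is $(\kappa+o(1))v(t)$, uniformly on $E_s$ and in the initial state. Since $\sum_ix_i(t)^2\leq n$, Lemma \ref{upperlem} gives, for every $\theta'\in(0,\theta)$,
\[
e(t)=(\kappa+o(1))\frac{(n-m)c^2}{3t}+O\big(t^{-\theta'c^2}\big).
\]
If $c>c_*$, we can choose $\theta'c^2>1$, and the asserted limit follows. If $c\leq c_*$, we obtain $e(t)\leq t^{-\theta c^2+o(1)}$, and Lemma \ref{lowerlem} gives the reverse inequality. Letting $c\downarrow c_*$ shows that the infimum in (\ref{optimum}) is at most
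\[
\frac{\kappa(n-m)c_*^2}{3}=\frac{8\kappa(n-m)^2\ell^2}{\pi^2}.
\]

Conversely, take any schedule with $\Gamma=\limsup_tt\,e(t)<\infty$, and fix an initial state. Then $x(t)\to0$ in probability. Hence $P(E_s)\to1$, and the schedule is fading by the first part of the proof of Theorem \ref{iffthm}. Lemma \ref{lowerlem} and $e(t)=O(1/t)$ imply
\begin{equation}\label{budget}
\liminf_{t\to\infty}\frac{I(t)}{\log t}\geq\frac1\theta=c_*^2 .
\end{equation}
Fix a large $s$. Drop the first term on the right of (\ref{linear}), integrate over $E_s$, and sum over $s<t\leq N$. Since $v$ is bounded,
\begin{align*}
\sum_{t=s+1}^Ne(t)&\geq P(E_s)\sum_{k=s+1}^Nv(k)\Big(1+a\,\frac{1-\rho^{2(N-k)}}{1-\rho^2}\Big)\\
&\geq P(E_s)\,\frac{\kappa(n-m)}{3}\,I(N)-O(1)\qquad(N\to\infty).
\end{align*}
The left side is at most $(\Gamma+o(1))\log N$. By (\ref{budget}), $\Gamma\geq P(E_s)\kappa(n-m)c_*^2/3$. Letting $s\to\infty$ proves (\ref{optimum}).
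\end{proof}

\section{A Numerical Example}\label{Secexample}

We evaluate the formulas for the group simulated in \cite{SY2017}; the numbers below come from Theorem \ref{ratethm}, not from simulation. The parameters are $n=20$, $m=10$, $\epsilon=0.2$, $A=0.8$, and $\alpha_i=0.5$ for the truth seekers. Then $\ell=0.6$, $\kappa=15/14$ and $c_*\approx2.96$.

The schedule (\ref{special}) with $c=1$ brings all twenty individuals to the truth a.s., but its worst-case error decays only with the exponent $(1/c_*)^2\approx0.114$. With $c=2$ the exponent is about $0.457$. With $c=3$ we have $t\,e(t)\to225/7\approx32.1$. This is within three percent of the optimum (\ref{optimum}), which is about $31.3$. Raising $c$ to $6$ multiplies the asymptotic error by four.

\section{Conclusions}\label{Secconc}

The residual error of noisy truth seeking can be removed by letting the noise fade. In a compact convex opinion space with at least one truth seeker, fading independent uniform noise always leaves the opinions convergent, and it brings every exposed individual to the truth. On the interval, under the assumptions of Theorem \ref{ratethm}, strengths of order $t^{-1/2}$ achieve the optimal error order, and the best constant is explicit. We have not determined the best constant in higher dimensions, nor treated flows that are correlated between individuals or that react to the current opinions.

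\begin{thebibliography}{99}

\bibitem{HK2002}
R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{Journal of Artificial Societies and Social Simulation}, 5(3), 2002.

\bibitem{HK2006}
R. Hegselmann and U. Krause, Truth and cognitive division of labour: first steps towards a computer aided social epistemology, \emph{Journal of Artificial Societies and Social Simulation}, 9(3), 2006.

\bibitem{KR2011}
S. Kurz and J. Rambau, On the Hegselmann--Krause conjecture in opinion dynamics, \emph{Journal of Difference Equations and Applications}, 17, 2011. arXiv:1401.4383.

\bibitem{Chazelle2011}
B. Chazelle, The total $s$-energy of a multiagent system, \emph{SIAM Journal on Control and Optimization}, 49, 2011. arXiv:1004.1447.

\bibitem{PCC2019}
A. V. Proskurnikov, G. Calafiore and M. Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, arXiv:1910.14465, 2019.

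\bibitem{SCH2017}
W. Su, G. Chen and Y. Hong, Noise leads to quasi-consensus of Hegselmann--Krause opinion dynamics, \emph{Automatica}, 85, 2017. arXiv:1512.05058.

\bibitem{SCYC2018}
W. Su, X. Chen, Y. Yu and G. Chen, Noise-based control of opinion dynamics, arXiv:1806.03781, 2018.

\bibitem{SY2017}
W. Su and Y. Yu, Free information flow benefits truth seeking, arXiv:1702.07637, 2017.

\bibitem{Hajek1988}
B. Hajek, Cooling schedules for optimal annealing, \emph{Mathematics of Operations Research}, 13: 311--329, 1988.

\bibitem{HM2013}
M. Huang and J. H. Manton, Opinion dynamics with noisy information, in \emph{Proceedings of the 52nd IEEE Conference on Decision and Control}, 2013.

\bibitem{PV2026}
I. Popescu and T. Vaidya, Rank-one fluctuations in averaging-learning dynamics, arXiv:2607.18690, 2026.

\bibitem{BBCN2013}
A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, On the convergence of the Hegselmann--Krause system, in \emph{Proceedings of the 4th Conference on Innovations in Theoretical Computer Science}, 61--66, 2013.

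\end{thebibliography}

\end{document}
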